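\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumerate}

\newcommand{\mS}{\mathcal S}
\newcommand{\mC}{\mathcal C}
\newcommand{\mK}{\mathcal K}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{The Cost of Truthful Channel Feedback in the Gaussian Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiple-input multiple-output Gaussian broadcast channel is studied in which each channel matrix is known only to its receiver, and each receiver sends whatever feedback maximizes its own rate. The channels are static and bounded, the feedback is noiseless, the receivers do not collude, and there are no payments. A protocol is \textit{truthful} if honest feedback is a dominant strategy up to an arbitrarily small tolerance. For single-antenna receivers, truthful protocols are shown to come arbitrarily close to the sum capacity with perfect channel knowledge. This holds for any numbers of transmit antennas and receivers, and under any compact convex constraint on the transmit covariance. The statement can fail once a single receiver has two antennas. With $t\ge2$ transmit antennas, $K\ge2$ receivers of $m\ge2$ antennas each, and a sum power constraint, the worst-case loss of the best truthful protocol is shown to be $\Theta(\min\{t,Km\})$, and at most $5\min\{t,Km\}$ nats.
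\end{abstract}

\section{Introduction}
\label{sec:intro}
We study a multiple-input multiple-output (MIMO) Gaussian \textbf{broadcast channel} (BC) whose transmitter must learn the channel matrices from selfish receivers. \textit{Our aim is to find how much of the sum capacity survives when every receiver is free to lie about its channel.} Dirty paper coding (DPC) achieves the capacity region \cite{Weingarten06}, but its precoders are computed from the reported channels. A receiver can therefore move the operating point by changing its report.

Yerramalli, Jain and Mitra \cite{YJM12} modeled the BC as a game among its receivers. An agent for each receiver picks a covariance matrix under a joint constraint, and the outcome is described by Rosen's normalized equilibria \cite{Rosen65}. They point out that such equilibria do not enforce themselves. In the sequel \cite{YJM13}, a regulator steers the game to a desired point by weights and penalties. Both papers take the channels as known. We keep their players and their rate utilities, but the channels are private, the action of a receiver is its feedback, and the transmitter has no instrument other than its choice of signals.

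False feedback is a known problem. Kavitha \textit{et al.} \cite{Kavitha12} show that an opportunistic scheduling game has only uninformative equilibria, and they enforce honesty by modifying the scheduler. Tung \textit{et al.} \cite{Tung14} demonstrate that a multiuser MIMO client can raise its rate by forging its channel, and they propose a defense based on training signals unknown to the clients. The harm caused by misreporting in massive MIMO is analyzed in \cite{Zhang18}. Mechanisms for spectrum sharing typically rely on payments \cite{Kakhbod10,Hoefer13}. We work without payments, in the spirit of \cite{Procaccia13}. To our knowledge, it was not known whether the sum capacity of the MIMO BC is compatible with honest feedback.

Our contributions are as follows. (1) We reduce truthfulness to a monotonicity property: a receiver's rate must not fall when its own channel improves (Proposition \ref{prop:char}). Sum rate optimal DPC with a fixed encoding order can violate this property by an unbounded amount. (2) Our main result is that, for single-antenna receivers, truthful protocols nevertheless approach the sum capacity under every compact convex covariance constraint (Proposition \ref{prop:miso}). The protocol divides the sum rate by the Aumann--Shapley formula \cite{Aumann74}, and its monotonicity follows from a matrix inequality. (3) For multi-antenna receivers, we construct a truthful protocol that loses at most five nats per transmit antenna, whatever the number of receivers and the signal-to-noise ratio (Proposition \ref{prop:upper}). (4) Under a sum power constraint, we determine the worst-case loss for multi-antenna receivers up to a universal constant factor, and show that it is positive (Proposition \ref{prop:lower}). Throughout, truthfulness concerns deviations by one receiver, and it holds up to an arbitrarily small tolerance on any bounded set of channels.

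Section \ref{sec:signal_model} sets up the channel and the game theoretic notions. Section \ref{sec:mech} proves the four results, and Section \ref{sec:conclusions} summarizes them.

\section{Signal Model and Preliminaries}
\label{sec:signal_model}
We write $|A|$ for the determinant and $A\preceq B$ if $B-A$ is positive semi-definite. The positive part of a number or Hermitian matrix is $(\cdot)^+$, and $\log^+a=\log\max\{a,1\}$. Rates are in nats.

\subsection{Broadcast channel model}
The transmitter (TX) has $t$ antennas and each of the $K$ receivers (RXs) has $m$ antennas. RX $k$ observes
\begin{equation}
y_k=H_kx+n_k,\qquad n_k\sim\mathcal{CN}(0,I),
\end{equation}
with noise independent across RXs and time. The matrices $H=(H_1,\dots,H_K)$ are constant, and $G_k=H_k^HH_k$. When $m=1$ we write $H_k=h_k^H$.

Let $\mS$ be a compact convex set of positive semi-definite matrices that contains some $S_0\succ0$. The empirical covariance of each codeword must be $\preceq S$ for some $S\in\mS$. This includes a joint covariance constraint, per-antenna power constraints, and the sum power constraint $\Tr S\le P$. Let $\mC(H)$ be the capacity region and $C(H)$ the sum capacity when the TX knows $H$. The region is compact, convex and closed under lowering rates. We use two known results.

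\subsubsection{Dirty paper coding \cite{Weingarten06}}
If $Q_k\succeq0$ and $\sum_kQ_k\preceq S\in\mS$, then $\mC(H)$ contains the rates
\begin{equation}
R_k=\log\frac{|I+H_k(\sum_{j\ge k}Q_j)H_k^H|}{|I+H_k(\sum_{j>k}Q_j)H_k^H|},
\label{e:dpc}
\end{equation}
and likewise for every other ordering of the RXs.

\subsubsection{Duality \cite{Vishwanath03,Weingarten06}}
Under the sum power constraint, a nonnegative $R$ lies in $\mC(H)$ if and only if there are $P_k\succeq0$ with $\sum_k\Tr P_k\le P$ such that, for every set $A$ of RXs,
\begin{equation}
\sum_{k\in A}R_k\le\log\Big|I+\sum_{k\in A}H_k^HP_kH_k\Big|.
\label{e:dual}
\end{equation}
The rates (\ref{e:dpc}) correspond to the corner points at which (\ref{e:dual}) is tight for $A=\{1,\dots,k\}$, $k=1,\dots,K$.

We also use two elementary facts. For $M,M'\succ0$,
\begin{equation}
\log|M'|\le\log|M|+\Tr[M^{-1}(M'-M)],
\label{e:tangent}
\end{equation}
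with equality only if $M'=M$. For $M\succ0$ and $Q\succeq0$,
\begin{equation}
F^HF\preceq aM\ \Rightarrow\ \Tr[M^{-1}F^HQF]\le a\Tr Q.
\label{e:cover}
\end{equation}

\subsection{Truthful mechanisms}
\subsubsection{Definition}
Only RX $k$ knows $H_k$. The TX knows a bound $\kappa$ on the spectral norms $\|H_k\|$, and it commits to a protocol with two phases.

The \textit{negotiation} has a fixed finite number of rounds. In it the TX may use the BC, and it may exchange real-valued messages with each RX over a private noiseless link. All parties may randomize. The RXs do not communicate with each other. The TX then announces nominal rates and a sequence of codes whose rates converge to them.

In the \textit{data phase}, fresh independent messages are sent with these codes, without feedback. The utility of RX $k$ is its nominal rate if it can decode its message, over its true channel, with error probability tending to zero. Otherwise its utility is zero. The length of the negotiation does not grow with the block length, so it costs no rate.

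A \textit{mechanism} is such a protocol together with a prescribed strategy for each RX and each value of its channel. Let $u_k(H)$ be the expected utility of RX $k$ when all RXs act as prescribed.

\begin{mydef}
A mechanism is $\epsilon$-\textbf{truthful} if, for all channels and all strategies of the other RXs, no RX can raise its expected utility by more than $\epsilon$ by leaving its prescribed strategy.
\end{mydef}

\begin{mydef}
The \textbf{cost of truthfulness} $\Delta=\Delta(t,K,m,\mS)$ is the infimum of the numbers $g$ with the following property. For all $\kappa,\epsilon>0$, some $\epsilon$-truthful mechanism has
\begin{equation}
\sum_ku_k(H)\ge C(H)-g\quad\text{whenever }\max_k\|H_k\|\le\kappa.
\end{equation}
\end{mydef}

\subsubsection{Discussion}
Such a mechanism is self-enforcing in a strong sense. An RX needs no knowledge of the other channels and no belief about the behavior of the other RXs. No distribution on the channels is assumed. Our positive results hold even if a deviating RX is credited with its nominal rate whether or not it can decode. Our lower bound needs the incentive condition only when the other RXs act as prescribed.

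\subsection{Monotone rate rules}
\begin{mydef}
A \textbf{rate rule} assigns a point $R(H)\in\mC(H)$ to every $H$. It is \textbf{monotone} if, for all $k$ and $H_{-k}$,
\begin{equation}
\hat G_k\preceq G_k\ \Rightarrow\ R_k(\hat H_k,H_{-k})\le R_k(H_k,H_{-k}),
\end{equation}
where $\hat G_k=\hat H_k^H\hat H_k$.
\end{mydef}

\section{The Broadcast Channel as a Mechanism Design Problem}
\label{sec:mech}

\subsection{Characterization of Truthful Mechanisms}
An RX can always imitate a degraded version of its channel, and we show that every other lie can be detected. This places the problem in the partial verification setting of Green and Laffont \cite{Green86}. Like the defense in \cite{Tung14}, our test uses secret pilots.

\begin{prop}
\label{prop:char}
\begin{enumerate}[(a)]
\item Every $\epsilon$-truthful mechanism has $u(H)\in\mC(H)$, and $u_k(\hat H_k,H_{-k})\le u_k(H)+\epsilon$ whenever $\hat G_k\preceq G_k$.
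\item Let $R$ be a continuous monotone rate rule. For all $\kappa,\epsilon>0$ there is an $\epsilon$-truthful mechanism with $u_k(H)\ge R_k(H)-\epsilon$ for all $k$ and all channels of norm at most $\kappa$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
(a) Fix the outcome of the negotiation. Freezing the messages of the RXs that cannot decode at suitable values leaves a reliable code for the others. The utility vector thus lies in $\mC(H)$, and so does its mean.

If $\hat G_k\preceq G_k$, then $\hat H_k=AH_k$ with $\|A\|\le1$. RX $k$ can simulate the channel $\hat H_k$ by adding $\mathcal{CN}(0,I-AA^H)$ noise to $Ay_k$. It can then use the strategy and the decoder for $\hat H_k$, which earns at least $u_k(\hat H_k,H_{-k})$.

(b) Let $\Sigma(H_k)=(S_0^{-1}+G_k)^{-1}$. This is the conditional covariance of $x\sim\mathcal{CN}(0,S_0)$ given $y_k$. There is a $\delta>0$ such that, for channels of norm at most $\kappa$,
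\begin{equation}
\Sigma(H_k)\preceq\Sigma(\hat H_k)+2\delta I
\label{e:close}
\end{equation}
implies $R_k(\hat H_k,H_{-k})\le R_k(H)+\epsilon/2$. Otherwise, a limit of counterexamples as $\delta\to0$ would contradict monotonicity.

The protocol is as follows. Each RX reports a matrix $\hat H_k$ of norm at most $\kappa$. The TX then sends $n$ secret independent pilots $x_i\sim\mathcal{CN}(0,S_0)$. RX $k$ returns estimates $\hat x_i$, and it \textit{passes} if
\begin{equation}
\frac1n\sum_{i=1}^n(x_i-\hat x_i)(x_i-\hat x_i)^H\preceq\Sigma(\hat H_k)+\delta I.
\end{equation}
The TX uses codes that achieve $R(\hat H)$ on the reported channels. An RX that fails gets nominal rate zero, and its message is replaced by a random dummy. The prescribed strategy is to report $H_k$ and return conditional means.

Put $\pi=(\Tr S_0)^2/(n\delta^2)$. The errors of an honest RX are independent $\mathcal{CN}(0,\Sigma(H_k))$ vectors. By Chebyshev's inequality in the Frobenius norm, it fails with probability at most $\pi$. If it passes, it decodes whatever the others have reported, because its error probability depends only on the code and on its own channel.

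Suppose a report violates (\ref{e:close}). Then some unit vector $a$ has $a^H\Sigma(\hat H_k)a+\delta<a^H\Sigma(H_k)a-\delta$. Given everything RX $k$ knows, the numbers $a^H(x_i-\hat x_i)$ are independent Gaussians of variance $a^H\Sigma(H_k)a$, with means of its choosing. A noncentral chi-square variable stochastically dominates the central one. Chebyshev's inequality therefore bounds the probability of passing by $\pi$.

Choose $n$ so that $\pi R_k\le\epsilon/2$ for all $k$ and all channels of norm at most $\kappa$. Condition on the other reports, which are independent of the pilots. Honesty earns at least $R_k(H_k,\hat H_{-k})-\epsilon/2$. A report satisfying (\ref{e:close}) earns at most $R_k(H_k,\hat H_{-k})+\epsilon/2$, and any other report earns at most $\epsilon/2$.
\end{IEEEproof}

Testing alone does not make the usual DPC scheme truthful. Consider real single-antenna channels with $t=2$ and dual powers $p_k$ of sum $P$. With $M=I+\sum_kp_kG_k$,
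\begin{equation}
\beta_k:=|M|\,h_k^TM^{-1}h_k=\|h_k\|^2+\sum_jp_j\det[h_k\ h_j]^2.
\label{e:score}
\end{equation}
By (\ref{e:tangent}), $p$ is sum rate optimal if it is supported on the RXs with the largest $\beta_k$. In that case every optimal allocation has the same $M$ and is supported on those RXs.

Now take $P=1/8$, $a\ge3$, the encoding order of (\ref{e:dpc}), and
\[
h_1=(a,3)^T,\quad h_2=(\sqrt g,0)^T,\quad h_3=(2a,2)^T.
\]
For $g=10a^2+90$, (\ref{e:score}) shows that the unique optimum is $p=(\frac1{80},\frac9{80},0)$, so
\[
R_2=\log\Big(1+\frac9{80}\cdot\frac{89g/80}{1+g/800}\Big)<\log102.
\]
For the smaller gain $g=4a^2+4$, the unique optimum is $p=(0,\frac1{16},\frac1{16})$, so $R_2=\log\frac{a^2+5}4$. As $a$ grows, RX 2 gains without bound from an understatement that no test can detect.

\subsection{Single-Antenna Receivers}
We now show that a different division of the sum rate removes this incentive. The proof rests on the following inequality.

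\begin{lemma}
\label{lem:ineq}
Let $D=\diag(\tau_i)$ with $0<\tau_i\le1$, and let $v\ne0$ satisfy $vv^H\preceq I-D$. For Hermitian $Y,Z$ put
\begin{equation}
\Omega=\sum_{i,j}\Big(|Z_{ij}|^2+\frac{1-\tau_i\tau_j}{\tau_i\tau_j}|Y_{ij}|^2\Big).
\label{e:omega}
\end{equation}
For $s\in[0,1]$ put $w=(D+s(I-D))^{-1}v$ and
\begin{equation}
b_s=\frac{w^H(Y+sZ)w}{v^Hw}.
\label{e:bs}
\end{equation}
Then $b_s^2\le\Omega/\|v\|^2$.
\end{lemma}
\begin{IEEEproof}
The hypothesis forces $v_i=0$ when $\tau_i=1$, and we omit these indices from the sums below. It also gives $\sum_i|v_i|^2/(1-\tau_i)\le1$. Let $\mu_i=s+(1-s)\tau_i$ and
\[
\alpha=v^Hw=\sum_i\mu_i|w_i|^2=\sum_i|v_i|^2/\mu_i.
\]
From $\tau_i+\tau_j\ge2\tau_i\tau_j$ we get $\mu_i\mu_j\ge s^2+(1-s^2)\tau_i\tau_j$. Hence
\[
s^2+\frac{\tau_i\tau_j}{1-\tau_i\tau_j}\le\frac{\mu_i\mu_j}{1-\tau_i\tau_j}\le\frac{\mu_i\mu_j}{1-\tau_i}.
\]
The Cauchy--Schwarz inequality now yields
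\begin{align*}
\alpha^2b_s^2&\le\Omega\sum_{i,j}|w_i|^2|w_j|^2\Big(s^2+\frac{\tau_i\tau_j}{1-\tau_i\tau_j}\Big)\\
&\le\Omega\,\alpha\sum_i\frac{|v_i|^2}{\mu_i(1-\tau_i)}.
\end{align*}
As $\tau_i$ grows, $1/\mu_i$ does not increase and $1/(1-\tau_i)$ increases. Chebyshev's sum inequality with weights $|v_i|^2$ gives
\[
\|v\|^2\sum_i\frac{|v_i|^2}{\mu_i(1-\tau_i)}\le\alpha\sum_i\frac{|v_i|^2}{1-\tau_i}\le\alpha.
\]
The last two displays prove the claim.
\end{IEEEproof}

\begin{prop}
\label{prop:miso}
Let $m=1$, and let $t$, $K$ and $\mS$ be arbitrary. For every $\epsilon>0$ there is a continuous monotone rate rule with $\sum_kR_k(H)\ge C(H)-\epsilon$ for all $H$. Consequently,
\[
\Delta(t,K,1,\mS)=0.
\]
\end{prop}
\begin{IEEEproof}
The last claim follows from the first by Proposition \ref{prop:char}(b). We build the rule from a regularized form of the minimax expression for the sum capacity (cf.\ \cite{Yu07}).

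\textit{Step 1: A saddle point.} Fix $\eta>0$. Put $T=\max_{S\in\mS}\Tr S$ and, for Hermitian $D$, $\sigma(D)=\max_{S\in\mS}\Tr[DS]$. Let $U$ be a random Hermitian matrix with a smooth density supported in $\|U\|\le1$. Then $\sigma_\eta(D)=\E\,\sigma(D+\eta U)$ is smooth and convex, and $\sigma_\eta\ge\sigma-\eta T$. For almost every $A$ we have $\nabla\sigma(A)\in\mS$ and $\Tr[A\nabla\sigma(A)]=\sigma(A)$. Averaging over $A=D+\eta U$ gives
\begin{equation}
\nabla\sigma_\eta(D)\in\mS,\quad\Tr[D\nabla\sigma_\eta(D)]\ge\sigma(D)-2\eta T.
\label{e:smooth}
\end{equation}
Let $\phi(D)=\sigma_\eta(D)-\eta\log|D|$. For $D\succ0$ and $p_k>0$ define
\begin{align}
\Phi(D,p)={}&\log\Big|D+\sum_kp_kG_k\Big|-\log|D|+\phi(D)\nonumber\\
&-\sum_k(p_k-\eta\log p_k).
\end{align}
The first two terms together are convex in $D$ and concave in $p$. Thus the Hessian of $\Phi$ is positive definite in $D$ and negative definite in $p$, and the full Hessian is nonsingular.

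For each $D$, the function $\Phi(D,\cdot)$ tends to $-\infty$ at the boundary and at infinity. It therefore has a unique maximizer, which is smooth in $D$. The maximum is at least $\phi(D)-K$. Since $\sigma(D)\ge\Tr[DS_0]$, the function $\phi$ has compact sublevel sets in the positive definite cone. So $\max_p\Phi$ has a minimizer, which gives a stationary point of $\Phi$. Every stationary point is a saddle point, and strict convexity and concavity make it unique. By the implicit function theorem it depends smoothly on $H$.

At this point write $X_k=p_kG_k$, $X=\sum_kX_k$ and $M=D+X$. The stationarity conditions are
\begin{align}
\Tr[M^{-1}X_k]&=p_k-\eta,\label{e:kktp}\\
D^{-1}-M^{-1}&=\nabla\phi(D)=\nabla\sigma_\eta(D)-\eta D^{-1}.\label{e:kktD}
\end{align}
Our rule is $R_k=(\rho_k-\eta)^+$, where
\begin{equation}
\rho_k=\int_0^1\Tr[(D+sX)^{-1}X_k]\,ds
\label{e:AS}
\end{equation}
is the Aumann--Shapley share of RX $k$ in $\log|M|-\log|D|$. The rule is continuous in $H$.

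\textit{Step 2: Achievability.} Let $X_A=\sum_{k\in A}X_k$. The set function $f(A)=\log|D+X_A|-\log|D|$ is submodular, and
\[
\sum_{k\in A}\rho_k\le\int_0^1\Tr[(D+sX_A)^{-1}X_A]\,ds=f(A),
\]
with equality for the full set. Thus $\rho$ lies in the base polytope of $f$. By Edmonds' theorem \cite{Edmonds70}, it is a convex combination of the vectors of successive increments of $f$ along orderings of the RXs.

Consider the ordering $1,\dots,K$; the others are treated in the same way. Put $M_k=D+\sum_{j\le k}X_j$ and $z_k=\Tr[M_{k-1}^{-1}X_k]$. The increments of $f$ are $\log(1+z_k)$. As in the uplink-downlink transformations of \cite{Vishwanath03,Liu11}, take
\[
Q_k=M_{k-1}^{-1}-M_k^{-1}\succeq0.
\]
By (\ref{e:smooth}) and (\ref{e:kktD}), $\sum_kQ_k\preceq\nabla\sigma_\eta(D)\in\mS$. By (\ref{e:kktp}), $p_k(1-h_k^HM^{-1}h_k)=\eta$. Also $\Tr[M_k^{-1}X_k]=z_k/(1+z_k)$. Hence the rate (\ref{e:dpc}) equals
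\[
\log\frac{\eta+z_k}{\eta+\frac{z_k}{1+z_k}}=\log(1+z_k)-\log\Big(1+\frac{\eta z_k}{\eta+z_k}\Big),
\]
which is at least $\log(1+z_k)-\eta$. Time sharing among the orderings shows that $R\in\mC(H)$.

\textit{Step 3: Sum rate.} The vector $D^{1/2}x$ obeys the sum power constraint $\sigma(D)$. By (\ref{e:dual}), $C(H)\le\log|D+\sum_kp_k'G_k|-\log|D|$ for some $p'\ge0$ with $\sum_kp_k'\le\sigma(D)$. Since $h_k^HM^{-1}h_k<1$, (\ref{e:tangent}) gives
\[
C(H)\le\sum_k\rho_k+\sigma(D)-\Tr[M^{-1}X].
\]
By (\ref{e:smooth}) and (\ref{e:kktD}),
\[
\Tr[M^{-1}X]=\Tr[D(D^{-1}-M^{-1})]\ge\sigma(D)-\eta(2T+t).
\]
Therefore $\sum_kR_k\ge C(H)-\eta(K+2T+t)$, and we take $\eta=\epsilon/(K+2T+t)$.

\textit{Step 4: Monotonicity.} For $m=1$, $\hat G_k\preceq G_k$ means that $\hat G_k=aG_k$ with $0\le a\le1$. A zero channel receives rate zero. It thus suffices to replace $G_k\ne0$ by $e^\theta G_k$ and to prove $\dot\rho_k\ge0$, where the dot denotes $d/d\theta$.

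We have $\dot X_j=\xi_jX_j$, where $\xi_j=\dot p_j/p_j+\delta_{jk}$ and $\delta_{jk}$ is the Kronecker symbol. Put $Y=\dot D$ and $Z=\dot X=\sum_j\xi_jX_j$. Differentiating (\ref{e:kktp}) gives
\begin{equation}
\Tr[M^{-1}(Y+Z)M^{-1}X_j]=p_k\delta_{jk}-\eta\xi_j.
\label{e:d1}
\end{equation}
Next differentiate (\ref{e:kktD}), multiply by $Y$ and take the trace. Convexity of $\phi$ gives
\begin{equation}
\Tr[M^{-1}(Y+Z)M^{-1}Y]\ge\Tr[D^{-1}YD^{-1}Y].
\label{e:d2}
\end{equation}
The traces in (\ref{e:AS})--(\ref{e:d2}) do not change when one fixed congruence is applied to all the matrices. At the given $\theta$ we may therefore assume that $M=I$ and $D=\diag(\tau_i)$. Then $X_k=vv^H\preceq I-D$ with $v\neq0$. Define $\Omega$ and $b_s$ by (\ref{e:omega}) and (\ref{e:bs}).

Multiply (\ref{e:d1}) by $\xi_j$ and sum over $j$. Each term with $j\ne k$ equals $-\eta\xi_j^2\le0$, and the term $j=k$ equals $\xi_k\|v\|^2b_1$. Hence
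\[
\xi_k\|v\|^2b_1\ge\Tr[Z^2]+\Tr[YZ]\ge\Omega,
\]
where the last step is (\ref{e:d2}). Put $\omega=\sqrt\Omega/\|v\|$. Together with Lemma \ref{lem:ineq}, we have
\begin{equation}
\xi_kb_1\ge\omega^2,\qquad|b_s|\le\omega\quad(0\le s\le1).
\label{e:key}
\end{equation}
If $b_1>0$, then $\xi_k\ge\omega^2/b_1\ge\omega$. If $b_1\le0$, then (\ref{e:d1}) gives $\eta\xi_k=p_k-\|v\|^2b_1>0$, and (\ref{e:key}) forces $\omega=0$. In both cases $\xi_k\ge b_s$ for all $s$. Differentiating (\ref{e:AS}), we conclude that
\[
\dot\rho_k=\int_0^1v^H(D+sX)^{-1}v\,(\xi_k-b_s)\,ds\ge0.
\]
\end{IEEEproof}

\subsection{An Upper Bound for Multi-Antenna Receivers}
For general $m$, we let the RXs take their covariance matrices one after another, in an order that ignores the reports. Monotonicity is then automatic, and the task is to keep the loss from growing with $K$. We first show that one receiver has little influence, on average, on an ellipsoid that covers all the channels.

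\begin{lemma}
\label{lem:cover}
Let $F_1,\dots,F_K$ be matrices with $d$ columns, and let $F_0=I$. There are matrices $B_A\succ0$, $A\subseteq\{1,\dots,K\}$, with the following properties.
\begin{enumerate}[(a)]
\item If $W\succeq F_i^HF_i$ for all $i\in A\cup\{0\}$, then $\Tr[W^{-1}B_A]\le d$.
\item If $N_k(A)$ is the number of eigenvalues of $B_A^{-1}F_k^HF_k$ that exceed $2$, then $\sum_{k\in A}N_k(A\setminus\{k\})\le3d$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Maximize $\log|\sum_iF_i^HP_iF_i|-\sum_i\Tr P_i$ over $P_i\succeq0$, $i\in A\cup\{0\}$. Fix a maximizer and put $X_i=F_i^HP_iF_i$, $\ell_i=\Tr P_i$ and $B_A=\sum_iX_i$. The Karush--Kuhn--Tucker conditions give $F_i^HF_i\preceq B_A$ and $\Tr[B_A^{-1}X_i]=\ell_i$. Thus $\sum_i\ell_i=d$, and (a) follows from (\ref{e:cover}).

Let $k\in A$ and $B'=B_{A\setminus\{k\}}$. By (a) and (\ref{e:cover}),
\[
\Tr[B_A^{-1}B']\le d,\qquad\Tr[B'^{-1}(B_A-X_k)]\le d-\ell_k.
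\]
After a congruence, $B_A=I$ and $B'=\diag(1/w_i)$. The diagonal entries $x_i$ of $X_k$ then lie in $[0,1]$ and sum to $\ell_k$. Adding the two inequalities and rearranging gives
\[
\sum_i(1-x_i)\Big(w_i+\frac1{w_i}-2\Big)\le\sum_ix_i\Big(1-\frac1{w_i}\Big)\le\ell_k.
\]
If $n$ of the $w_i$ exceed $2$, the left side is at least $(n-\ell_k)/2$. So $n\le3\ell_k$. As $F_k^HF_k\preceq B_A$, we have $N_k(A\setminus\{k\})\le n$. Summing over $k$ proves (b).
\end{IEEEproof}

\begin{prop}
\label{prop:upper}
Let $t$, $K$, $m$ and $\mS$ be arbitrary. Put $d=\min\{t,Km\}$ for a sum power constraint, and $d=t$ otherwise. There is a continuous monotone rate rule with
\[
\sum_kR_k(H)\ge C(H)-(1+\log49)\,d
\]
for all $H$. Consequently $\Delta\le5d$.
\end{prop}
\begin{IEEEproof}
For a sum power constraint, rescale the input so that $P=d$. Otherwise, change input coordinates so that $I$ maximizes the determinant on $\mS$. First-order optimality then gives $\Tr S\le t$ on $\mS$. In both cases every admissible covariance has trace at most $d$, and every $0\preceq Q\preceq I$ of rank at most $d$ is admissible.

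\textit{Step 1: The rule.} Draw independent integers $J_k\ge0$ with $\Pr(J_k=j)=2^{-j-1}$, and give RX $k$ the weight $r_k=2^{-J_k}/24$. Visit the RXs in order of increasing weight, breaking ties by index. We maintain a matrix $W$, initially $I$. When RX $k$ is visited, let $\Gamma=r_kW^{-1/2}G_kW^{-1/2}$ have eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, and set
\begin{align*}
W'&=W+W^{1/2}(\Gamma-I)^+W^{1/2},\\
Q_k&=W^{-1}-W'^{-1},\qquad\rho_k=\sum_i\log^+\frac{r_k+\gamma_i}{r_k+1}.
\end{align*}
Then replace $W$ by $W'$. Note that $W'\succeq W$ and $W'\succeq r_kG_k$. Let $W_f$ be the final matrix. The rule is $R_k=\E\rho_k$.

The updates take place in a $d$-dimensional subspace containing the ranges of the $G_k$, and we restrict the analysis to that subspace. In particular, $\sum_kQ_k=I-W_f^{-1}$ is admissible. With DPC in the visiting order, the interference covariance for RX $k$ is $W'^{-1}-W_f^{-1}\preceq W'^{-1}$. Its rate is therefore at least
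\[
\log\frac{|I+H_kW^{-1}H_k^H|}{|I+H_kW'^{-1}H_k^H|}=\rho_k.
\]
By convexity, $R\in\mC(H)$. The matrix $W$ found by RX $k$ does not depend on $G_k$, and each $\gamma_i$ is monotone in $G_k$. Hence $R$ is monotone. It is continuous by dominated convergence.

\textit{Step 2: Reduction to one estimate.} Let $L_k=\sum_{\gamma_i>1}(1-1/\gamma_i)$, computed at the visit to RX $k$. For $\gamma>1$,
\[
\log\gamma-\log\frac{r+\gamma}{r+1}=\log\Big(1+\frac{r(\gamma-1)}{r+\gamma}\Big)\le r\Big(1-\frac1\gamma\Big).
\]
Summing over all visits gives
\begin{equation}
\sum_k\rho_k\ge\log|W_f|-\sum_kr_kL_k.
\label{e:split}
\end{equation}

Let $X_k=H_k^HP_kH_k$ maximize the sum rate in (\ref{e:dual}) at power $d$, and put $V=\frac1{48}I+\sum_kr_kX_k$. By the Cauchy--Binet formula, $|V|$ is a polynomial in the $r_k$ with nonnegative coefficients. So $\log|V|$ is convex in the variables $\log r_k$, whose means are $-\log48$. Jensen's inequality gives $\E\log|V|\ge C(H)-d\log48$.

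By (\ref{e:cover}), $\Tr[W_f^{-1}V]\le49d/48$. The arithmetic-geometric mean inequality then gives $\log|V|\le\log|W_f|+d\log\frac{49}{48}$. Thus
\begin{equation}
\E\log|W_f|\ge C(H)-d\log49.
\label{e:volume}
\end{equation}
Let $A_j=\{k:J_k=j\}$. We claim that
\begin{equation}
\E\sum_{k\in A_j}L_k\le12d\quad\text{for every }j\ge0.
\label{e:class}
\end{equation}
This gives $\E\sum_kr_kL_k\le d$, and the proposition then follows from (\ref{e:split}), (\ref{e:volume}) and Proposition \ref{prop:char}(b).

\textit{Step 3: Proof of (\ref{e:class}).} Apply Lemma \ref{lem:cover} with $F_i=(2^{-j-1}/24)^{1/2}H_i$. Write $B=B_{A_{j+1}}$ and $N_k=N_k(A_{j+1}\setminus\{k\})$. The variable $N_k$ is independent of $J_k$. As in the sampling lemma of \cite{Gartner01}, this gives
\begin{equation}
\E\sum_{k\in A_j}N_k=2\,\E\sum_{k\in A_{j+1}}N_k\le6d.
\label{e:sample}
\end{equation}
Consider the potential $\Psi(W)=\log|W+16B|-\log|W|\ge0$. When the visits to $A_j$ begin, all of $A_{j+1}$ has been visited. By Lemma \ref{lem:cover}(a) and the arithmetic-geometric mean inequality, $\Psi\le d\log17$ at that moment.

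Consider the visit to $k\in A_j$. Since $r_kG_k=2F_k^HF_k$, at most $N_k$ eigenvalues of $B^{-1}r_kG_k$ exceed $4$. Apply a congruence that makes $W=I$ and $r_kG_k=\Gamma=\diag(\gamma_i)$. Let $\Lambda$ be diagonal, with entries $1-1/\gamma_i$ where $\gamma_i>1$ and zero elsewhere. Then $W'-W=\Gamma^{1/2}\Lambda\Gamma^{1/2}$.

The matrix $\Theta=\Gamma^{1/2}(I+16B)^{-1}\Gamma^{1/2}$ satisfies $\Theta\preceq\Gamma$, and at most $N_k$ of its eigenvalues exceed $1/4$. By Weyl's inequalities, the eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $\Lambda^{1/2}\Theta\Lambda^{1/2}$ satisfy $\nu_i\le(\gamma_i-1)^+$ and $\nu_{i+N_k}\le\Lambda_{ii}/4$. Therefore
\begin{align*}
\Psi(W)-\Psi(W')&=\sum_i\big[\log^+\gamma_i-\log(1+\nu_i)\big]\\
&\ge\sum_{i>N_k}(\Lambda_{ii}-\nu_i)\ge\tfrac34L_k-N_k.
\end{align*}
Summing over $A_j$ and using (\ref{e:sample}), we obtain
\[
\E\sum_{k\in A_j}L_k\le\tfrac43(\log17+6)\,d<12d.
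\]
\end{IEEEproof}

\subsection{A Lower Bound for Multi-Antenna Receivers}
An RX with two antennas can imitate single-antenna channels in many directions. It can choose one close to the channel of a rival and so displace that rival. The next lemma exhibits this effect.

Let $t=K=2$. RX 2 has the single-antenna channel $h=(3,1)^T$. RX 1 has $G_1=G^0$ or $G_1=G^1$, where
\begin{gather*}
G^0=ff^T,\qquad f=(10/3,\ 1/2)^T,\\
G^1=\begin{bmatrix}12&0\\0&4\end{bmatrix}-\frac1{20}\begin{bmatrix}1&1\\1&1\end{bmatrix}.
\end{gather*}
The matrix $G^1-G^0$ has positive diagonal and determinant $113/720$, so $G^0\prec G^1$. For $\theta\in\{0,1\}$, let $\mK^\theta$ be the set of triples $(R_1,R_2,p)$ such that $(R_1,R_2)$ is achievable with sum power $p$ when $G_1=G^\theta$. By (\ref{e:dual}) it is closed and convex. Put
\[
p^0=\tfrac13-\tfrac{36}{409},\quad p^1=\tfrac13,\quad c^0=\log\tfrac{409}{108},\quad c^1=\log\tfrac{16}3.
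\]

\begin{lemma}
\label{lem:gadget}
The sum capacity for $G^\theta$ at power $p^\theta$ is $c^\theta$. Moreover, there is a $\delta>0$ such that any two points of $\mK^0$ and $\mK^1$ whose first coordinates satisfy $R_1^0\le R_1^1+\delta$ have the following properties.
\begin{enumerate}[(a)]
\item If both powers are at most $1/3$, then one of the two sum rates is at least $\delta$ below its sum capacity at power $1/3$.
\item If the two powers add up to at most $p^0+p^1$, then the four rates add up to at most $c^0+c^1-2\delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\theta=0$ and $0<p\le1/3$, and give all the power to RX 1. In (\ref{e:score}),
\[
\beta_1=\tfrac{409}{36}>10+\tfrac{121}{36}p=\beta_2.
\]
So the only sum rate optimal pair is $(\log(1+409p/36),0)$. The sum capacity is concave in $p$. Near $p^0$ it is strictly concave, and at $p^0$ it has slope $3$. Hence $(c^0,0,p^0)$ is the only maximizer of $R_1+R_2-3p$ on $\mK^0$.

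Let $\theta=1$ and $M=\diag(4,4/3)$. Then $h^TM^{-1}h=3$, and $3M-G^1$ is positive semi-definite with kernel spanned by $z=(1,-1)^T$. By (\ref{e:dual})--(\ref{e:cover}),
\[
R_1+R_2-3p\le c^1-1\quad\text{on }\mK^1.
\]
Equality requires $p=\Tr P_1+P_2$ and $I+H_1^HP_1H_1+P_2hh^T=M$. It also requires the range of $P_1$ to lie in the eigenspace of $H_1M^{-1}H_1^H$ for the eigenvalue $3$, which is spanned by $H_1z$. As $G^1z=(12,-4)^T$ and $\|H_1z\|^2=16$, this means
\[
H_1^HP_1H_1=(\Tr P_1)\,\tilde h\tilde h^T,\qquad\tilde h=(3,-1)^T.
\]
These conditions hold exactly when $\Tr P_1=P_2=1/6$. So the bound is attained, and every maximizer has $p=1/3$, $R_1+R_2=c^1$ and
\[
R_1\le\log(1+\|\tilde h\|^2/6)=\log(8/3)<c^0.
\]

If (a) or (b) failed for arbitrarily small $\delta$, compactness would give two points with $R_1^0\le R_1^1$. In case (a), both would be sum rate optimal at power $1/3$. In case (b), both would maximize $R_1+R_2-3p$. Either way $R_1^0\ge c^0>\log(8/3)\ge R_1^1$, a contradiction.
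\end{IEEEproof}

\begin{prop}
\label{prop:lower}
There is a universal constant $c>0$ such that, under a sum power constraint and for all $t,K,m\ge2$,
\begin{equation}
c\min\{t,Km\}\le\Delta\le5\min\{t,Km\}.
\end{equation}
A positive loss already occurs for $t=2$ with one two-antenna RX and one single-antenna RX.
\end{prop}
\begin{IEEEproof}
The upper bound is Proposition \ref{prop:upper}. Since $\kappa$ is arbitrary, rescaling the channels shows that $\Delta$ does not depend on $P$. Put
\[
b=\lfloor\min\{m,t\}/2\rfloor,\qquad q=\min\{\lfloor K/2\rfloor,\lfloor t/(2b)\rfloor\}.
\]
Either $qb\ge t/4$ or $qb\ge K\min\{m,t\}/9$. In both cases $qb\ge\min\{t,Km\}/9$.

Form $q$ pairs of RXs, and give each pair its own $b$ blocks of two transmit antennas. For $\theta\in\{0,1\}^q$, let RXs $2i-1$ and $2i$ see $b$ parallel copies of the channel of Lemma \ref{lem:gadget} with $G_1=G^{\theta_i}$. All other channel gains are zero. Consider a $\delta$-truthful mechanism, with utilities $u(\theta)$ on these channels.

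By Proposition \ref{prop:char}(a), $u(\theta)$ satisfies (\ref{e:dual}). Bound each determinant there by the product of the determinants of its diagonal blocks, and average over the $b$ copies using concavity. This gives powers $p_i(\theta)$ with $b\sum_ip_i(\theta)\le P$ and
\[
z_i(\theta)=\big(u_{2i-1}(\theta)/b,\ u_{2i}(\theta)/b,\ p_i(\theta)\big)\in\mK^{\theta_i}.
\]
By Proposition \ref{prop:char}(a) again, changing $\theta_i$ from $1$ to $0$ raises the first coordinate of $z_i$ by at most $\delta$.

First carry out this construction with only one pair, and take $P=b/3$. Lemma \ref{lem:gadget}(a) gives
\begin{equation}
\Delta\ge\delta b.
\label{e:low1}
\end{equation}
The case $b=1$ proves the last sentence of the proposition.

Next use all $q$ pairs, with $P=qb(p^0+p^1)/2$ and $\theta$ uniformly random. Put $\bar c=(c^0+c^1)/2$. The two points
\[
\frac1q\sum_i\E[z_i(\theta)\mid\theta_i=0],\qquad\frac1q\sum_i\E[z_i(\theta)\mid\theta_i=1]
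\]
satisfy the hypotheses of Lemma \ref{lem:gadget}(b). Hence $\E\sum_ku_k\le qb(\bar c-\delta)$.

Let $n$ be the smaller of the number of zeros and the number of ones in $\theta$. Then $n\le q/2$ and $\E n\ge(q-\sqrt q)/2$. A TX that knows $\theta$ can serve $n$ pairs of each kind within the power $P$, at sum rate $2nb\bar c$. Therefore
\begin{equation}
\Delta\ge b\,(\delta q-\bar c\sqrt q).
\label{e:low2}
\end{equation}
If $q\ge(2\bar c/\delta)^2$, then (\ref{e:low2}) gives $\Delta\ge\delta qb/2$. Otherwise (\ref{e:low1}) gives $\Delta\ge\delta^3qb/(4\bar c^2)$.
\end{IEEEproof}

\subsection{Discussion}
The matrix $D$ in Proposition \ref{prop:miso} acts as a shadow price for the joint constraint, like the multiplier in \cite{YJM12}. Step 4 pairs the optimality conditions with a perturbation, as the uniqueness argument of that paper does. Here, however, the TX computes the price from the reports, and nobody pays it. The incentives come from the pilot test and from the way (\ref{e:AS}) shares time among the encoding orders.

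Several questions remain. We have not bounded the number of pilots needed for a given $\epsilon$, and we have not considered coalitions of RXs. The constant $c$ comes from a compactness argument, and the lower bound is proved only for the sum power constraint. Finally, the additive bound of Proposition \ref{prop:upper} says nothing at low signal-to-noise ratios, where a multiplicative bound would be more informative.

\section{Conclusions}
\label{sec:conclusions}
We asked how much sum rate a Gaussian broadcast channel loses when its static channel matrices are reported by selfish, non-colluding receivers and no payments are possible. With single-antenna receivers the loss can be made arbitrarily small under any compact convex covariance constraint, while honesty remains a dominant strategy up to an arbitrarily small tolerance. With multi-antenna receivers the loss is at most five nats per transmit antenna. Under a sum power constraint and for $t,K,m\ge2$, its worst-case value is of the order of the number of spatial degrees of freedom.

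\begin{thebibliography}{99}
\bibitem{Weingarten06} H. Weingarten, Y. Steinberg, and S. Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 9, 2006.

\bibitem{YJM12} S. Yerramalli, R. Jain, and U. Mitra, ``A game theoretic model for the Gaussian broadcast channel,'' arXiv:1203.3210, 2012.

\bibitem{Rosen65} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol. 33, no. 3, 1965.

\bibitem{YJM13} S. Yerramalli, R. Jain, and U. Mitra, ``Broadcast channel games: Equilibrium characterization and a MIMO MAC-BC game duality,'' arXiv:1305.4703, 2013.

\bibitem{Kavitha12} V. Kavitha, E. Altman, R. El-Azouzi, and R. Sundaresan, ``Opportunistic scheduling in cellular systems in the presence of noncooperative mobiles,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 3, 2012.

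\bibitem{Tung14} Y.-C. Tung, S. Han, D. Chen, and K. G. Shin, ``Vulnerability and protection of channel state information in multiuser MIMO networks,'' in \emph{Proc. ACM CCS}, 2014.

\bibitem{Zhang18} Z. Zhang, Y. Sun, A. Sabharwal, and Z. Chen, ``Impact of channel state misreporting on multi-user massive MIMO scheduling performance,'' arXiv:1804.00420, 2018.

\bibitem{Kakhbod10} A. Kakhbod and D. Teneketzis, ``Power allocation and spectrum sharing in multi-user, multi-channel systems with strategic users,'' arXiv:1006.0195, 2010.

\bibitem{Hoefer13} M. Hoefer and T. Kesselheim, ``Universally truthful secondary spectrum auctions,'' arXiv:1305.2350, 2013.

\bibitem{Procaccia13} A. D. Procaccia and M. Tennenholtz, ``Approximate mechanism design without money,'' \emph{ACM Trans. Econ. Comput.}, vol. 1, no. 4, 2013.

\bibitem{Aumann74} R. J. Aumann and L. S. Shapley, \emph{Values of Non-Atomic Games}. Princeton University Press, 1974.

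\bibitem{Vishwanath03} S. Vishwanath, N. Jindal, and A. Goldsmith, ``Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 10, 2003.

\bibitem{Green86} J. R. Green and J.-J. Laffont, ``Partially verifiable information and mechanism design,'' \emph{Rev. Econ. Stud.}, vol. 53, no. 3, 1986.

\bibitem{Yu07} W. Yu and T. Lan, ``Transmitter optimization for the multi-antenna downlink with per-antenna power constraints,'' \emph{IEEE Trans. Signal Process.}, vol. 55, no. 6, 2007.

\bibitem{Edmonds70} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.

\bibitem{Liu11} A. Liu, Y. Liu, H. Xiang, and W. Luo, ``MIMO B-MAC interference network optimization under rate constraints by polite water-filling and duality,'' \emph{IEEE Trans. Signal Process.}, vol. 59, no. 1, 2011.

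\bibitem{Gartner01} B. G\"artner and E. Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol. 25, 2001.
\end{thebibliography}

\end{document}
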